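# Optimal Noise-Adaptive Thompson Sampling with a Linear Optimization Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications of linear contextual bandits, the reward variances are unknown and the arms can be searched by linear optimization but are too numerous to list. We give Thompson sampling algorithms that adapt to unknown variances with no other access to the arms, even when the arm sets are chosen adaptively. Let $d$ be the dimension and $\Lambda=\sum_{t=1}^T\sigma_t^2$ the total variance. With $\widetilde O(d)$ linear optimizations per round, the regret is $\widetilde O(d+d^{3/2}\sqrt\Lambda)$ with high probability. This improves the $\widetilde O(d^{3/2}+d^{3/2}\sqrt\Lambda)$ bound of Xu, Min and Wang (2023), whose algorithm inspects every arm. With one linear optimization per round and $K$ arms, we obtain $\widetilde O\big(d\sqrt{\min\{d,\log K\}}\,(1+\sqrt\Lambda)\big)$. Further calls gradually lower the leading term to $d\sqrt\Lambda$. We prove that this trade-off is optimal up to logarithmic factors, even if the arm set changes only once and all past arm sets may be queried.

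## 1 Introduction

In a linear contextual bandit, an agent repeatedly picks a feature vector from a set and receives a noisy linear reward. The two standard approaches are upper confidence bounds (UCB) (Abbasi-Yadkori et al., 2011) and Thompson sampling (TS) (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). UCB has the better regret, but its index can be NP-hard to maximize (Dani et al., 2008). TS only maximizes a linear function, which is tractable for paths, matchings and polytopes. When the noise level varies and is not observed, one also wants the regret to scale with the total variance $\Lambda$ instead of the horizon $T$.

Xu et al. (2023) gave the first TS-style algorithm with this property. Their `LinNATS` has regret $\widetilde O(d^{3/2}(1+R+\sqrt\Lambda))$ for noise bounded by $R$. It eliminates arms in layers and maximizes an elliptical norm in each layer, so it loses the computational advantage of TS. With the same operations, `SAVE` (Zhao et al., 2023) attains $\widetilde O(d(1+R+\sqrt\Lambda))$. We determine the best noise-adaptive regret attainable by linear optimization alone.

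**Main contributions.** Our results hold in the model of Xu et al. (2023), with adaptive arm sets and unknown, action-dependent variances.

- We introduce `LinIVTS`, a layer-free TS algorithm. With one oracle call per round and at most $K\le\infty$ arms, it replaces the factor $d^{3/2}$ in the bound of `LinNATS` by $d\sqrt{\min\{d,\log K\}}$. With more calls it attains the rate of `SAVE` with fewer logarithmic factors (Theorem 4.1).
- Our main algorithm, `LinGITS`, has regret $\widetilde O(d^{3/2}\sqrt\Lambda+d(1+R))$ on arbitrary arm sets, using $\widetilde O(d)$ calls per round. With $Q$ times as many calls, the leading term becomes $d\sqrt{(1+d/\log(eQ))\Lambda}$ (Theorem 5.1).
- We prove a matching lower bound. For constant $R$, neither term can be improved by more than logarithmic factors (Theorem 5.3 and Remark 5.4). In particular, polynomially many oracle calls cannot give the guarantee of `SAVE`.

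**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\lesssim$ hides universal constants. The symbol $\widetilde O$ also hides polylogarithms of $d$, $T$, $1+R$ and $1/\delta$, but not of $K$ or $Q$. If $u=0$, we set $u/\|u\|=0$ and $1/\|u\|=\infty$.

## 2 Related work

**Heteroscedastic linear bandits.** The rate $\widetilde O(d\sqrt\Lambda+d)$ is due to Zhou and Gu (2022) for observed variances and to Zhao et al. (2023) for unknown ones. Jun and Kim (2024) gave numerically tighter confidence sets, and He and Gu (2025) proved lower bounds of order $d\sqrt\Lambda$ up to logarithms. Jia et al. (2024) treat general function classes. These algorithms all maximize a nonlinear uncertainty measure over the arms.

**Thompson sampling.** Hamidi and Bayati (2020) showed that standard linear TS needs an inflated posterior. Li and Gu (2025) obtained expected regret $\widetilde O(d\sqrt\Lambda+d)$ with a variant of Feel-Good TS, which needs each variance in advance and samples from a non-Gaussian distribution. Gopalan (2026) attained $O(d\sqrt T)$ with one oracle call per round, for a fixed arm set and a known noise level. Jin (2026) studied the statistical cost of adaptive finite arm sets. We know of no earlier oracle-efficient algorithm that adapts to unknown variances on adaptive arm sets.

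**Techniques we build on.** Estimating equations with predictable weights come from adaptive inference (Deshpande et al., 2018; Ying et al., 2023), and our rank-one update is a space dilation in the sense of Shor (1970). Uncertainty-capped weights and the residual variance estimate follow Zhao et al. (2023). Keeping the best of several samples appears in Agrawal and Jia (2017) and Oh and Iyengar (2019). Lemma A.1 adapts the optimism argument of Abeille and Lazaric (2017). Doubly robust estimation was used for bandits by Dudík et al. (2011) and Kim et al. (2021). Hiding a long vector from an oracle is a classical device in convex geometry (Brieden et al., 2001).

## 3 Preliminaries

### 3.1 Linear contextual bandits

In each round $t\in[T]$, where $T\ge2$, the environment chooses a nonempty compact set $\mathcal X_t\subset\mathbb R^d$ and a measurable oracle
$$\mathsf O_t(\theta)\in\arg\max_{x\in\mathcal X_t}\langle x,\theta\rangle .$$
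Both may depend on the unknown parameter $\theta^*$ and on the whole past. The agent queries the oracle, plays $x_t\in\mathcal X_t$, and observes $r_t=\langle x_t,\theta^*\rangle+\varepsilon_t$.

Let $\mathcal F_t$ contain everything up to the choice of $\mathcal X_t$ and $\mathsf O_t$. Let $\mathcal G_t$ also contain the agent's fresh random draws in round $t$, and hence $x_t$.

**Assumption 3.1.** We have $\|\theta^*\|\le1$ and $\|x\|\le1$ for all $x\in\mathcal X_t$. The noise satisfies $|\varepsilon_t|\le R$, $\mathbb E[\varepsilon_t\mid\mathcal G_t]=0$ and $\mathbb E[\varepsilon_t^2\mid\mathcal G_t]=\sigma_t^2$.

This is the assumption of Xu et al. (2023), with the conditioning on the full history made explicit. It holds throughout. The agent knows $R>0$ and $T$, but not the variances, and $\Lambda=\sum_t\sigma_t^2$ may be random. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle\in[0,2].$$

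### 3.2 Thompson sampling with an oracle budget

Fix an integer $Q\ge1$ and put $q=1+\log Q$. Both of our algorithms select arms with the following routine, where $A$ is an invertible matrix. For $Q=1$ it is ordinary Gaussian TS.

**Algorithm 1** `Draw`$(\hat\theta,A,\beta)$

1. Sample $\xi^1,\dots,\xi^Q$ independently from $\mathcal N(0,I/q)$.
2. For each $j\in[Q]$, set $\theta^j=\hat\theta+\beta A^{-1}\xi^j$ and $x^j=\mathsf O_t(\theta^j)$.
3. Return $(x^j,\xi^j)$ for the first $j$ that maximizes $\langle x^j,\theta^j\rangle$.

For an output $(x,\xi)$, define the *whitened arm* $u$ and the *width* $\omega$ by
$$u=A^{-\top}x,\qquad \omega=\|u\|+|\langle u,\xi\rangle|. \tag{3.1}$$

## 4 Warm up: noise adaptation with one oracle call

### 4.1 Algorithmic design

Least squares multiplies each observed equation by its context. We multiply it instead by an *instrument* $z_t$, the unit vector along the whitened arm. The estimation error then becomes a plain vector martingale, whose norm is governed by the total variance.

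**Algorithm 2** Linear Instrumental-Variable Thompson Sampling (`LinIVTS`)

Set $\iota=\log(11(\log_2T)/\delta)$, $\rho=1/(18\iota)$, $\lambda=1/(dT)$, $A_1=\lambda I$ and $\nu_1=0$. For $t=1,\dots,T$:

1. Compute $\hat\theta_t=A_t^{-1}\nu_t$ and $\zeta_t=\sum_{s<t}w_s^2(r_s-\langle x_s,\hat\theta_t\rangle)^2$.
2. Set $\beta_t=6\sqrt{\iota\zeta_t}+8R\iota+2\lambda$.
3. Let $(x_t,\xi_t)=$ `Draw`$(\hat\theta_t,A_t,\beta_t)$. Play $x_t$ and observe $r_t$.
4. Set $u_t=A_t^{-\top}x_t$, $z_t=u_t/\|u_t\|$ and $w_t=\min\{1,\rho/\|u_t\|\}$.
5. Update $A_{t+1}=A_t+w_tz_tx_t^\top$ and $\nu_{t+1}=\nu_t+w_tz_tr_t$.

With running sums for $\zeta_t$ and rank-one inverse updates, a round takes $Q$ oracle calls and $O(Qd^2)$ arithmetic operations.

### 4.2 Regret guarantee and remaining obstacle

**Theorem 4.1.** *Suppose $|\mathcal X_t|\le K$ for all $t$, where $2\le K\le\infty$. For $\delta\in(0,1)$, put*
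$$\kappa=\sqrt{1+\frac{\min\{d,\log K\}+\log(T/\delta)}{q}}.$$
*With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathcal R(T)\lesssim d\log T\,\Big(\kappa\big(\sqrt{\iota\Lambda}+R\iota\big)+\iota\Big).$$

*Remark 4.2.* For $Q=1$ and polynomially many arms, the bound is $\widetilde O(d(1+R+\sqrt\Lambda))$, a factor $\sqrt d$ below that of `LinNATS`. For $Q\ge\min\{K,e^d\}T/\delta$, we have $\kappa\le\sqrt2$, and the leading term is of order
$$d\log T\sqrt{\Lambda\log(11(\log_2T)/\delta)}.$$
In comparison, the analysis of `SAVE` pays up to $d\log T\sqrt{\Lambda\log(T/\delta)}$ in each of its $\Theta(\log T)$ layers.

*Proof sketch of Theorem 4.1.* We have $A_t(\hat\theta_t-\theta^*)=\sum_{s<t}w_sz_s\varepsilon_s-\lambda\theta^*$, whose norm is $\widetilde O(\sqrt\Lambda+R+\lambda)$. Each update multiplies $\det A_t$ by $1+w_t\|u_t\|$, so $\sum_tw_t\|u_t\|\lesssim d\log T$. Optimism bounds the conditional mean of $\Delta_t$ by a constant times that of $\min\{2,\beta_t\omega_t\}$, and $\omega_t\lesssim\kappa\|u_t\|$.

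Xu et al. (2023, Section 4.2) incur a $\sqrt T$ term when passing from conditional means to a high-probability bound. Since the variables are nonnegative and bounded, multiplicative concentration avoids this term. Appendix A gives the full proof. □

**Why is the additive term still $d^{3/2}R$ on large arm sets?** Skewed noise can shift the rewards by a total of order $R$ before any residual appears, which accounts for the term $R\iota$ in the radius. Moreover, the oracle can return an arm aligned with the perturbation, so that $\omega_t\approx\sqrt d\|u_t\|$ when $Q=1$. The determinant accounts only for $\|u_t\|$. The next algorithm makes it account for the whole width.

## 5 General case: optimal dependence in both terms

### 5.1 Algorithm

**The perturbation as an instrument.** We take $z=u/\|u\|+\operatorname{sign}(\langle u,\xi\rangle)\xi$, so that $\langle z,u\rangle=\omega$. This instrument is long, but its component in any fixed direction is small. The bias from rare noise values depends only on these components.

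**Doubly robust updates.** A long instrument also amplifies noise that a fitted model has absorbed, and the agent cannot see such noise. We therefore draw $N$ independent candidates, play one at random, and update with all of them using a predictor $f_t$. The error is then a martingale built from observed residuals. The played arm still has the law given by Algorithm 1.

**Restarts.** The algorithm restarts when the squared residuals exceed a budget $\tau^2$. It doubles $\tau$ only after logarithmically many restarts, so an isolated outlier does not raise the budget to order $R^2$.

**Algorithm 3** Linear Gaussian-Instrument Thompson Sampling (`LinGITS`)

Set $\iota=\log(10T/\delta)$, $N=\lceil(d+\iota)/q\rceil$ and $\bar R=R+2$. For levels $\ell=0,1,\dots$, run $\lceil2\iota\rceil$ epochs with
$$\tau=2^\ell/\sqrt N,\qquad \beta=30\iota\big(\sqrt N\tau+\bar R\sqrt\iota\big),$$
stopping after round $T$. Each epoch starts from $A=I$, $V=\tau^2I/16$ and $\nu=\mu=0$. In round $t$ of an epoch:

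1. Set $\hat\theta_t=A_t^{-1}\nu_t$. Let $f_t(x)$ be $\langle x,V_t^{-1}\mu_t\rangle$ clipped to $[-1,1]$.
2. Independently for $i\in[N]$, let $(x_{t,i},\xi_{t,i})=$ `Draw`$(\hat\theta_t,A_t,\beta)$ and $u_{t,i}=A_t^{-\top}x_{t,i}$. Set
$$z_{t,i}=\frac{u_{t,i}}{\|u_{t,i}\|}+\operatorname{sign}(\langle u_{t,i},\xi_{t,i}\rangle)\xi_{t,i},\qquad w_{t,i}=\min\Big\{1,\frac1{50\|u_{t,i}\|}\Big\}\mathbf 1\{\|x_{t,i}\|_{V_t^{-1}}\le1\}.$$
3. If $Z_t=[z_{t,1},\dots,z_{t,N}]$ has $\|Z_t\|>5\sqrt N$, reset all $w_{t,i}$ to zero.
4. Draw $i_t$ uniformly from $[N]$, play $x_t=x_{t,i_t}$, and observe $r_t$. Set $z_t=z_{t,i_t}$ and $e_t=w_{t,i_t}(r_t-f_t(x_t))$.
5. Update $V_{t+1}=V_t+x_tx_t^\top$, $\mu_{t+1}=\mu_t+r_tx_t$, and
$$A_{t+1}=A_t+\frac1N\sum_iw_{t,i}z_{t,i}x_{t,i}^\top,\qquad \nu_{t+1}=\nu_t+\frac1N\sum_iw_{t,i}z_{t,i}f_t(x_{t,i})+e_tz_t.$$
6. End the epoch if the sum of $e_s^2$ over its rounds exceeds $\tau^2$.

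A round takes $NQ$ oracle calls and $O(NQd^2+d^3)$ arithmetic operations.

### 5.2 Regret analysis

**Theorem 5.1.** *For any $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 3 satisfies*
$$\mathcal R(T)\lesssim d\log(NT)\Big(\iota^{3/2}\sqrt{N\Lambda}+(1+R)\iota^{5/2}\log(2+N\Lambda)\Big).$$
*In particular,*
$$\mathcal R(T)=\widetilde O\Big(d\sqrt{(1+d/q)\Lambda}+d(1+R)\Big).$$

*Remark 5.2.* For $Q=1$ this is $\widetilde O(d^{3/2}\sqrt\Lambda+d(1+R))$. With constant $R$ and deterministic rewards, the regret is $\widetilde O(d)$, compared with $\widetilde O(d^{3/2})$ for `LinNATS`. The agent need not know that the rewards are deterministic.

*Proof sketch of Theorem 5.1.* In each round, $\log\det A_t$ grows by at least half the average weighted width of the candidates. An epoch with a valid radius therefore costs $\widetilde O(d\beta)$. To validate the radius, we split the residuals at $\tau$. Small residuals contribute $\widetilde O(\sqrt N\tau)$ to the error. Large residuals have not occurred while the epoch lasts, so their conditional probabilities sum to $O(\iota)$ and their bias is $\widetilde O(\bar R)$. Finally, a level is completed only if $\tau^2\lesssim\Lambda$. Appendix B gives the full proof. □

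### 5.3 A matching lower bound

In the next theorem the agent may query the oracle of the current round or of any earlier round. Its other computation is unrestricted.

**Theorem 5.3.** *Let $c=1/30000$, $k\in[d-1]$, $2\le M\le e^{ck}$ and $b,R>0$. Put*
$$a=c\,d\sqrt{k/\log M},\qquad H=\big\lceil128b+300\,(b/(aR))^4\big\rceil,$$
*and suppose $T\ge100H^2$. For every agent that accesses the arm sets through at most $M$ oracle calls in total, some instance satisfying Assumption 3.1 has*
$$\mathbb P\big(\mathcal R(T)>a\sqrt\Lambda+b\big)\ge1/3.$$
*The instance has at most $d\,5^k$ arms per round, and its arm set changes at most once.*

*Remark 5.4.* Take $R$ constant. With $k=d-1$, the coefficient of $\sqrt\Lambda$ must be of order at least $d^{3/2}/\sqrt{\log M}$, even if the additive term may be any polynomial in $d$ and $\log T$. Setting $M=TNQ$ matches Theorem 5.1 up to logarithms. For larger budgets than the theorem covers, Theorem 5.1 reaches the statistical limit $d\sqrt\Lambda$ of He and Gu (2025). Taking $k\ge\log d$ and $K=d\,5^k$ likewise matches the leading term of Theorem 4.1.

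The additive $d$ is also necessary. Take the $d$ standard basis vectors as arms, let $\theta^*$ be a uniformly random one, and add no noise. For $T\ge d$, any agent misses it in the first $\lfloor d/2\rfloor$ rounds with probability at least $1/2$.

*Proof sketch of Theorem 5.3.* The agent sees a noiseless safe arm and many noisy arms that are slightly worse. A regret of at most $a\sqrt\Lambda+b$ permits too few noisy pulls to learn the direction of $\theta^*$. In a typical time window, the agent plays only the safe arm and learns nothing. At the start of such a window, the environment adds one long arm along the estimation error. This arm is optimal, but it is nearly orthogonal to every query, so the oracle does not return it during the window. Appendix C gives the full proof. □

## 6 Conclusion and future work

For constant $R$ and adaptive arm sets, the optimal variance-dependent regret with polynomially many linear optimizations is $d^{3/2}\sqrt\Lambda+d$, up to logarithmic factors. Thompson sampling attains it without knowing the variances. Our proof of the additive term $d$ uses $\widetilde O(d)$ calls per round, and we do not know whether one call suffices on arbitrary arm sets. The exact logarithmic factors also remain open.

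## A Regret analysis of Algorithm 2

### A.1 Notation

Let $\omega_t$ be the width (3.1) of the draw in round $t$. Put
$$\eta_t=w_t\|u_t\|=\min\{\|u_t\|,\rho\},\qquad D_t=\|A_t(\hat\theta_t-\theta^*)\|,\qquad E_t=\sum_{s<t}w_s^2\varepsilon_s^2.$$
The event $\mathcal E_t=\{D_t\le\beta_t\}$ belongs to $\mathcal F_t$. The concentration inequalities we use are stated in Appendix D.

### A.2 Supporting lemmata

The first lemma serves both algorithms.

**Lemma A.1.** *Fix a round, and let $J^*=\max_{y\in\mathcal X_t}\langle y,\theta^*\rangle$. If $\|A(\hat\theta-\theta^*)\|\le\beta$, then the output of* `Draw`$(\hat\theta,A,\beta)$ *satisfies*
$$\mathbb E[J^*-\langle x,\theta^*\rangle]\le10\,\mathbb E\min\{2,\beta\omega\}.$$

*Proof.* Let
$$J=\max_j\max_{y\in\mathcal X_t}\langle y,\theta^j\rangle=\langle x,\hat\theta\rangle+\beta\langle u,\xi\rangle.$$
For every $y$, we have $|\langle y,\hat\theta-\theta^*\rangle|\le\beta\|A^{-\top}y\|$. Hence $J-\langle x,\theta^*\rangle\le\beta\omega$. Since the regret of a round is at most 2,
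$$J^*-\langle x,\theta^*\rangle\le\min\{2,(J^*-J)_+\}+\min\{2,\beta\omega\}. \tag{A.1}$$

Let $u^*$ be the whitened version of an optimal arm. If $\langle u^*,\xi^j\rangle\ge\|u^*\|$ for some $j$, then $J\ge J^*$. For a standard normal $g$, Lemma D.3 gives
$$Q\,\mathbb P(g\ge\sqrt q)\ge\frac{\sqrt q\,e^{q/2-1}}{(1+q)\sqrt{2\pi}}\ge0.12,$$
because the middle expression increases for $q\ge1$. Thus $\mathbb P(J\ge J^*)\ge1-e^{-0.12}>1/9$.

Fix any possible output $(x',\xi')$ whose sampled value is at least $J^*$, with whitened arm $u'$ and width $\omega'$. For the random draw,
$$J\ge\langle x',\theta^1\rangle\ge J^*-\beta\langle u',\xi'\rangle+\beta\langle u',\xi^1\rangle.$$
Since $\mathbb E|\langle u',\xi^1\rangle|\le\|u'\|$, it follows that
$$m:=\mathbb E\min\{2,(J^*-J)_+\}\le\min\{2,\beta\omega'\}.$$
So $\min\{2,\beta\omega\}\ge m$ on the event $\{J\ge J^*\}$, and therefore $m\le9\,\mathbb E\min\{2,\beta\omega\}$. Taking expectations in (A.1) finishes the proof. □

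**Lemma A.2.** *Every $A_t$ is invertible, and*
$$\sum_{t=1}^T\eta_t\le2d\log(1+T^2),\qquad \sum_{s<t}w_s^2x_sx_s^\top\preceq\frac\rho2A_t^\top A_t.$$

*Proof.* Rounds with $x_t=0$ change none of these quantities. In any other round, $x_t^\top=u_t^\top A_t$ gives
$$A_{t+1}=(I+\eta_tz_tz_t^\top)A_t,\qquad \det A_{t+1}=(1+\eta_t)\det A_t.$$
This proves invertibility. The singular values of $A_{T+1}$ sum to at most $d\lambda+T$, so $\det A_{T+1}\le(\lambda+T/d)^d$. The first bound follows from $\eta_t\le2\log(1+\eta_t)$.

For the second, $A_t^\top z_t=w_tx_t/\eta_t$ yields
$$A_{t+1}^\top A_{t+1}=A_t^\top A_t+(1+2/\eta_t)w_t^2x_tx_t^\top.$$
Sum this identity and use $\eta_t\le\rho$. □

**Lemma A.3.** *With probability at least $1-(2\log_2T+6)e^{-\iota}$, for all $t\in[T]$ the event $\mathcal E_t$ holds and*
$$\beta_t\le\bar\beta:=13\sqrt{\iota\Lambda}+21R\iota+3\lambda.$$

*Proof.* Use the filtration $(\mathcal G_t)$ and let $v_t=\sum_{s<t}w_s^2\sigma_s^2$. The two parts of Lemma D.1 give
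$$E_t\le2\Lambda+R^2\iota,\qquad v_t\le2E_t+2R^2\iota.$$
Apply Lemma D.2 to $w_sz_s\varepsilon_s$ with $v=2^jR^2$, for each $j=0,\dots,\lceil\log_2T\rceil$. These events together have the stated probability.

The smallest grid value that is at least $v_t$ is at most $\max\{R^2,2v_t\}\le4E_t+4R^2\iota$. Since $A_t(\hat\theta_t-\theta^*)=\sum_{s<t}w_sz_s\varepsilon_s-\lambda\theta^*$, we obtain
$$D_t\le3\sqrt{\iota E_t}+4R\iota+\lambda. \tag{A.2}$$
By the triangle inequality and Lemma A.2,
$$|\sqrt{\zeta_t}-\sqrt{E_t}|\le\Big(\sum_{s<t}w_s^2\langle x_s,\hat\theta_t-\theta^*\rangle^2\Big)^{1/2}\le\frac{D_t}{6\sqrt\iota}. \tag{A.3}$$
Substituting (A.3) into (A.2) gives $D_t\le\beta_t/2+D_t/2$, which is $\mathcal E_t$. Using (A.3) in the other direction, followed by (A.2), gives
$$\beta_t\le9\sqrt{\iota E_t}+12R\iota+3\lambda\le\bar\beta.\qquad\square$$

### A.3 Proof of Theorem 4.1

We first bound the widths. If $\log K\le d$, a union bound over rounds, samples and arms shows that, with probability at least $1-e^{-\iota}$,
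$$|\langle u_t,\xi_t\rangle|\le\sqrt{2(\log(2KQT)+\iota)/q}\,\|u_t\|\quad\text{for all }t.$$
Otherwise, Lemma D.3 shows that, with the same probability, all $QT$ samples have norm at most
$$\big(\sqrt d+1+\sqrt{2\log(QT)+2\iota}\big)/\sqrt q.$$
In either case $\omega_t\lesssim\kappa\|u_t\|$ for all $t$.

With the filtration $(\mathcal F_t)$, apply Lemma D.1(a) to $\Delta_t\mathbf 1_{\mathcal E_t}$ and Lemma D.1(b) to $Y_t=\min\{2,\beta_t\omega_t\}$. Including Lemma A.3, the total failure probability is at most $(2\log_2T+9)e^{-\iota}\le\delta$. Outside the failure events, Lemma A.1 gives
$$\mathcal R(T)\le20\sum_t\mathbb E[Y_t\mid\mathcal F_t]+2\iota\le40\sum_tY_t+82\iota.$$
If $\|u_t\|\le\rho$, then $Y_t\lesssim\kappa\bar\beta\eta_t$. Otherwise $Y_t\le2=2\eta_t/\rho$. Lemma A.2 now gives $\mathcal R(T)\lesssim(\kappa\bar\beta+\iota)d\log T$. The theorem follows because $\kappa\lambda\lesssim\iota$. □

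## B Regret analysis of Algorithm 3

### B.1 Notation

Let $\omega_{t,i}$ be the width of candidate $i$, so that $\langle z_{t,i},u_{t,i}\rangle=\omega_{t,i}$. Let $\mathcal H_t$ contain $\mathcal F_t$ and all Gaussian samples of round $t$, but not $i_t$. Then
$$\mathcal F_t\subseteq\mathcal H_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}.$$
Call round $t$ *regular* if $\|Z_t\|\le5\sqrt N$. We always have $|e_t|\le\bar R$, and $e_t=0$ in irregular rounds. Let $\mathcal E_t=\{\|A_t(\hat\theta_t-\theta^*)\|\le\beta\}\in\mathcal F_t$, where $\beta$ is the radius of the current epoch.

### B.2 Supporting lemmata

**Lemma B.1.** *Given $\mathcal F_t$, round $t$ is irregular with probability at most $e^{-\iota}$.*

*Proof.* The matrix $\Xi=[\xi_{t,1},\dots,\xi_{t,N}]$ takes one of $Q$ samples in each column. Apply Lemma D.3 to each of the $Q^N$ fixed selections. With probability at least $1-e^{-\iota}$,
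$$\|\Xi\|\le\frac{\sqrt d+\sqrt N+\sqrt{2N\log Q+2\iota}}{\sqrt q}\le4\sqrt N,$$
since $Nq\ge d+\iota$. Multiplying columns by signs does not increase the norm. The matrix with columns $u_{t,i}/\|u_{t,i}\|$ has norm at most $\sqrt N$. Hence $\|Z_t\|\le5\sqrt N$. □

**Lemma B.2.** *Every $A_t$ is invertible, and each epoch satisfies*
$$\sum_{t\text{ in the epoch}}\frac1N\sum_iw_{t,i}\omega_{t,i}\le2d\log(1+5T).$$

*Proof.* The update is $A_{t+1}=(I+B)A_t$, where
$$B=\frac1N\sum_iw_{t,i}z_{t,i}u_{t,i}^\top,\qquad \operatorname{tr}B=\frac1N\sum_iw_{t,i}\omega_{t,i}.$$
In an irregular round $B=0$. In a regular round, $w_{t,i}\|u_{t,i}\|\le1/50$ and $\|u_{t,i}\|\le\omega_{t,i}$ imply
$$\|B\|_F^2\le\frac{25}N\sum_iw_{t,i}^2\|u_{t,i}\|^2\le\min\Big\{\frac1{100},\frac{\operatorname{tr}B}2\Big\}.$$
Thus $\det(I+B)>0$. Since $|\operatorname{tr}B^j|\le\|B\|_F^j$ for $j\ge2$, the series for the logarithm gives
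$$\log\det(I+B)\ge\operatorname{tr}B-\|B\|_F^2\ge\tfrac12\operatorname{tr}B.$$
Each update changes $A_t$ by at most $N^{-1}\cdot5\sqrt N\cdot\sqrt N=5$ in norm. The determinant therefore starts at 1 and stays at most $(1+5T)^d$. Summing over the epoch proves the claim. □

**Lemma B.3.** *With probability at least $1-6Te^{-\iota}$, the event $\mathcal E_t$ holds for every $t\in[T]$.*

*Proof.* Fix one of the at most $T$ epoch indices. This fixes $\tau$ and $\beta$. Whether round $s$ lies in this epoch is $\mathcal F_s$-measurable, so we may multiply each increment below by the indicator of that event. Let $t$ lie in the epoch. All sums over $s$ run over its rounds before $t$.

Because $i_s$ is uniform and the noise is centered,
$$\mathbb E[e_sz_s\mid\mathcal H_s]=\frac1N\sum_iw_{s,i}z_{s,i}\big(\langle x_{s,i},\theta^*\rangle-f_s(x_{s,i})\big).$$
The updates therefore give
$$A_t(\hat\theta_t-\theta^*)=-\theta^*+\sum_s\big(e_sz_s-\mathbb E[e_sz_s\mid\mathcal H_s]\big).$$
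Define
$$e_s'=e_s\mathbf 1\{|e_s|\le\tau\},\qquad y_s=\mathbb E[(e_s-e_s')z_s\mid\mathcal H_s],\qquad p_s=\mathbb P(|e_s|>\tau\mid\mathcal F_s).$$
The epoch has not ended before $t$, so $\sum_se_s^2\le\tau^2$ and $e_s=e_s'$ in every term. Hence $A_t(\hat\theta_t-\theta^*)=-\theta^*+S_1-S_2-S_3$, where
$$S_1=\sum_s\big(e_s'z_s-\mathbb E[e_s'z_s\mid\mathcal H_s]\big),\quad S_2=\sum_s\big(y_s-\mathbb E[y_s\mid\mathcal F_s]\big),\quad S_3=\sum_s\mathbb E[y_s\mid\mathcal F_s].$$
Two applications of Lemma D.1(b) give, for all such $t$,
$$\sum_s\mathbb E[(e_s')^2\mid\mathcal H_s]\le4\tau^2\iota,\qquad \sum_sp_s\le2\iota. \tag{B.1}$$

*The term $S_1$.* We have $\|e_s'z_s\|\le5\sqrt N|e_s'|$. The increments are thus bounded by $10\sqrt N\tau$, and by (B.1) their conditional second moments sum to at most $100N\tau^2\iota$. Lemma D.2, with the filtration $(\mathcal H_s)$, gives $\|S_1\|\le25\sqrt N\tau\iota$.

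*The term $S_2$.* Write $y_s=Z_sb_s/N$, where $b_{s,i}=\mathbb E[e_s-e_s'\mid\mathcal H_s,i_s=i]$. In an irregular round $b_s=0$. Jensen's inequality therefore gives, in every round,
$$\|y_s\|^2\le\frac{25}N\sum_ib_{s,i}^2\le25\bar R^2\,\mathbb P(|e_s|>\tau\mid\mathcal H_s).$$
The increments of $S_2$ are bounded by $10\bar R$, and by (B.1) their conditional second moments sum to at most $50\bar R^2\iota$. Lemma D.2, with the filtration $(\mathcal F_s)$, gives $\|S_2\|\le20\bar R\iota$.

*The term $S_3$.* Fix a unit vector $v$. Let $G$ be the largest value of $|\langle v,\xi^j\rangle|$ among the $Q$ samples in the $i_s$-th call to `Draw`. Then $|\langle v,z_s\rangle|\le1+G$. For $h\ge2$,
$$\mathbb P(G>h\mid\mathcal F_s)\le2Qe^{-qh^2/2}\le e^{-h^2/4}.$$
Integrating gives $\mathbb E[(G-2\sqrt\iota)_+\mid\mathcal F_s]\le e^{-\iota}$. Consequently,
$$\langle v,\mathbb E[y_s\mid\mathcal F_s]\rangle\le\bar R\,\mathbb E[(1+G)\mathbf 1\{|e_s|>\tau\}\mid\mathcal F_s]\le\bar R(3\sqrt\iota\,p_s+e^{-\iota}).$$
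Take the supremum over a countable dense set of $v$ and sum over $s$. By (B.1), $\|S_3\|\le\bar R(6\iota^{3/2}+1)$.

Combining the three bounds,
$$\|A_t(\hat\theta_t-\theta^*)\|\le1+25\sqrt N\tau\iota+\bar R(20\iota+6\iota^{3/2}+1)\le\beta.$$
The failure probability for this epoch is at most $6e^{-\iota}$. A union bound completes the proof. □

**Lemma B.4.** *Let $L$ be the last level entered. With probability at least $1-Te^{-\iota}$,*
$$2^L\le1+12\sqrt{N\Lambda/\iota}.$$

*Proof.* Within an epoch, let
$$\check\theta_t=V_t^{-1}\mu_t,\quad \alpha_t=\langle x_t,\check\theta_t-\theta^*\rangle,\quad h_t=\|x_t\|_{V_t^{-1}}^2,\quad \Phi_t=\|\check\theta_t-\theta^*\|_{V_t}^2.$$
We have $V_{t+1}(\check\theta_{t+1}-\theta^*)=V_t(\check\theta_t-\theta^*)+\varepsilon_tx_t$. The Sherman–Morrison formula then gives the standard ridge identity (cf. Zhdanov and Kalnishkan, 2010)
$$\Phi_{t+1}-\Phi_t=2\alpha_t\varepsilon_t+h_t\varepsilon_t^2-\frac{(\alpha_t+h_t\varepsilon_t)^2}{1+h_t}=\varepsilon_t^2-\frac{(\varepsilon_t-\alpha_t)^2}{1+h_t}.$$
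Here $\Phi$ is nonnegative and starts at a value of at most $\tau^2/16$.

If $h_t>1$, then $e_t=0$. Otherwise, since clipping can only improve the prediction,
$$|e_t|\le|\varepsilon_t|+|\alpha_t|\le2|\varepsilon_t|+|\varepsilon_t-\alpha_t|.$$
In both cases $e_t^2\le8\varepsilon_t^2+4(\varepsilon_t-\alpha_t)^2/(1+h_t)$. Summing over the epoch gives
$$\sum e_t^2\le12\sum\varepsilon_t^2+\tau^2/4.$$
An epoch ended by Step 6 thus has $\sum\varepsilon_t^2>b_\ell:=\tau^2/16$, and hence $\sum\min\{\varepsilon_t^2,b_\ell\}\ge b_\ell$.

By Lemma D.1(a), with probability at least $1-Te^{-\iota}$, every $\ell<T$ satisfies
$$\sum_{t=1}^T\min\{\varepsilon_t^2,b_\ell\}\le2\Lambda+b_\ell\iota.$$
If $L\ge1$, at least $2\iota$ epochs of level $L-1$ were ended by Step 6. Therefore $b_{L-1}\le2\Lambda/\iota$, that is, $4^{L-1}\le32N\Lambda/\iota$. □

### B.3 Proof of Theorem 5.1

Consider a candidate with $\|x_{t,i}\|_{V_t^{-1}}\le1$ in a regular round. Either $w_{t,i}=1$ or $w_{t,i}\omega_{t,i}\ge1/50$. In both cases
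$$\min\{2,\beta\omega_{t,i}\}\le\min\{2,(\beta+100)w_{t,i}\omega_{t,i}\}.$$
Define
$$Y_t=\frac1N\sum_i\min\{2,(\beta+100)w_{t,i}\omega_{t,i}\}+2\cdot\mathbf 1\{\|x_t\|_{V_t^{-1}}>1\}\in[0,4].$$
Given $\mathcal F_t$, the played candidate has the law of one call to `Draw`. Lemmata A.1 and B.1 therefore imply
$$\mathbb E[\Delta_t\mathbf 1_{\mathcal E_t}\mid\mathcal F_t]\le10\,\mathbb E[Y_t\mid\mathcal F_t]+20e^{-\iota}.$$
Apply Lemma D.1(a) to $\Delta_t\mathbf 1_{\mathcal E_t}$ and Lemma D.1(b) to $Y_t$. Including Lemmata B.3 and B.4, the failure probability is at most $(7T+2)e^{-\iota}\le\delta$. Outside these events,
$$\mathcal R(T)\lesssim\iota+\sum_tY_t.$$

A round with $\|x_t\|_{V_t^{-1}}>1$ at least doubles $\det V_t$. Since $\tau^2\ge1/N$, an epoch has at most $d\log_2(1+16NT)$ such rounds. Together with Lemma B.2, this shows that each epoch contributes $O(d\beta\log(NT))$ to $\sum_tY_t$. Summing over levels,
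$$\mathcal R(T)\lesssim d\log(NT)\,\iota^2\big(2^L+(L+1)\bar R\sqrt\iota\big).$$
Substituting Lemma B.4 proves the theorem. □

## C Proof of Theorem 5.3

**The instances.** Let $n=k\lfloor(d-1)/k\rfloor\ge d/4$. We work in $\mathbb R\times\mathbb R^n$ and set any remaining coordinates to zero. Put
$$\varrho=\sqrt{\log(100M)/k},\qquad \gamma=64b/H,\qquad \sigma=b/(a\sqrt H).$$
Since $\log(100M)\le8\log M$, the hypotheses give
$$\varrho\le\frac1{40},\qquad n\ge8000,\qquad \gamma\le\frac12,\qquad \frac{a\varrho}n\le\frac1{2560}. \tag{C.1}$$

Split $\mathbb R^n$ into $n/k$ coordinate blocks of size $k$. In each block, take a $1/2$-net of the unit sphere with at most $5^k$ points, and let $\mathcal U$ be the union of these nets. Considering the block of $p$ with the largest norm shows that
$$\max_{u\in\mathcal U}\langle u,p\rangle\ge\tfrac12\sqrt{k/n}\,\|p\|\qquad\text{for all }p\in\mathbb R^n. \tag{C.2}$$
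For $\phi\in\mathbb R^n$, set
$$\theta^*=(-\gamma/8,\phi),\qquad \mathcal X^0=\{0\}\cup\{(1/2,\varrho u):u\in\mathcal U\}.$$
Fix an oracle for $\mathcal X^0$ that does not depend on $\phi$. The *safe* arm $0$ has no noise, and we call the other arms *risky*. The $i$-th risky pull has noise $\sigma g_i\mathbf 1\{\sigma|g_i|\le R\}$, where the $g_i$ are independent standard normals.

The *null instance* uses $\mathcal X^0$ in every round.

For $W\in[100H]$, the *alternative instance* agrees with the null instance before round $t_0=(W-1)H+1$. From $t_0$ onward, it has no noise and offers the additional arm
$$y=\Big(\frac12,\ \Pi\Big(\frac{\phi-m}{3\gamma}\Big)\Big),$$
where $\Pi$ is the projection onto the ball of radius $1/2$. The vector $m$ is computed from the risky pulls $(1/2,\varrho u_s)$ before $t_0$:
$$\Sigma=\Big(\frac n{\gamma^2}I+\frac{\varrho^2}{\sigma^2}\sum_su_su_s^\top\Big)^{-1},\qquad m=\frac\varrho{\sigma^2}\Sigma\sum_su_s\Big(r_s+\frac\gamma{16}\Big).$$
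The new oracle returns $y$ only when it strictly beats every arm of $\mathcal X^0$, and otherwise answers as before. We call the $H$ rounds starting at $t_0$ the *window*.

When $\|\phi\|\le5\gamma/4$, both instances satisfy Assumption 3.1 and have at most $d\,5^k$ arms.

**A reference experiment.** Draw $\phi\sim\mathcal N(0,\gamma^2I/n)$ and $W$ uniformly, independently of each other, of the $g_i$ and of the agent's random seed. Run the agent on $\mathcal X^0$ with untruncated noise $\sigma g_i$. Halt when it selects its $(H+1)$-st risky pull, before the reward is shown. On transcripts that no valid instance produces, we may redefine the agent so that it still plays in $\mathcal X^0$ and makes at most $M$ calls.

Compute $m$ and $\Sigma$ from the observations made before $t_0$ and before halting. Each arm is a function of the seed and earlier rewards. Gaussian conjugacy therefore shows that $\phi\sim\mathcal N(m,\Sigma)$ given the seed, $W$ and these observations.

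Each of the following five events has probability at most $1/100$.

1. *The norm $\|\phi\|$ lies outside $[3\gamma/4,5\gamma/4]$.* Chebyshev's inequality bounds this probability by $(2/n)(16/7)^2$.

2. *Some $i\le H$ has $\sigma|g_i|>R$.* Markov's inequality for the fourth moment gives the bound $3H\sigma^4/R^4=3(b/(aR))^4/H$.

3. *We have $\|m\|>\gamma/4$.* At most $H$ pulls enter $\Sigma$. Applying $1/(\alpha+h)\ge1/\alpha-h/\alpha^2$ to its eigenvalues, with $\alpha=n/\gamma^2$, gives
$$\mathbb E\|m\|^2=\gamma^2-\mathbb E\operatorname{tr}\Sigma\le\frac{\gamma^4H\varrho^2}{n^2\sigma^2}=\gamma^2\Big(\frac{64a\varrho}n\Big)^2.$$
Now use Markov's inequality and (C.1).

4. *The arm $y$ strictly beats $\mathcal X^0$ on a query made in the window before any risky pull in the window.* Safe pulls return zero, so these queries are determined by the seed, $W$ and the earlier observations. For a query $(p_0,p)$ with $p=0$, the arm $y$ ties with the risky arms. For $p\ne0$, the variable $\langle\phi-m,p\rangle/(3\gamma)$ is conditionally a centered normal with variance at most $\|p\|^2/(9n)$. The projection $\Pi$ only shrinks it. By (C.2), $y$ wins with probability at most $e^{-9\varrho^2k/8}\le1/(100M)$. There are at most $M$ queries.

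5. *The experiment does not halt, and the window contains a risky pull.* The run is independent of $W$, and at most $H$ of the $100H$ windows contain such a pull.

**The regret.** With probability at least $0.95$, none of these events occurs. In that case every risky arm of $\mathcal X^0$ has mean at most
$$-\gamma/16+\varrho\|\phi\|\le-\gamma/32.$$
Also $\|\phi-m\|\le3\gamma/2$, so $\Pi$ is inactive, and
$$\langle y,\theta^*\rangle\ge-\frac\gamma{16}+\frac{\|\phi\|(\|\phi\|-\|m\|)}{3\gamma}\ge\frac\gamma{16}.$$
Couple both instances to the reference experiment through the same $\phi$, $W$, seed and $g_i$.

Suppose the experiment halts. It agrees with the null instance until then, so the null instance has $H'>H$ risky pulls. In that instance $\Lambda\le H'\sigma^2$, and
$$\mathcal R(T)\ge\frac{H'\gamma}{32}=\frac{2bH'}H>b\sqrt{H'/H}+b\ge a\sqrt\Lambda+b.$$

Suppose the experiment does not halt. It then agrees with the alternative instance through the end of the window, because no current or past oracle returns $y$. The agent plays the safe arm throughout the window, and $\Lambda\le H\sigma^2$. In that instance,
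$$\mathcal R(T)\ge H\gamma/16=4b>a\sqrt\Lambda+b.$$

One of these two cases has probability at least $0.475$. Averaging yields a fixed pair $(\phi,W)$ with $\|\phi\|\le5\gamma/4$ for which the corresponding instance satisfies the claim. □

## D Auxiliary lemmata

Throughout this section, $(\mathcal A_t)$ is a filtration and $\iota>0$.

**Lemma D.1.** *Let $Y_t\in[0,b]$ be $\mathcal A_{t+1}$-measurable, and put $\bar Y_t=\mathbb E[Y_t\mid\mathcal A_t]$. Each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-\iota}$:*
$$\text{(a)}\ \sum_{t\le n}Y_t\le2\sum_{t\le n}\bar Y_t+b\iota,\qquad \text{(b)}\ \sum_{t\le n}\bar Y_t\le2\sum_{t\le n}Y_t+2b\iota.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp(\sum_{t\le n}(Y_t-2\bar Y_t)/b)$ and $\exp(\sum_{t\le n}(\bar Y_t/2-Y_t)/b)$ are supermartingales starting at 1. Apply Ville's inequality. □

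**Lemma D.2** (Pinelis, 1994, Theorem 3.4). *Let $X_t\in\mathbb R^d$ be $\mathcal A_{t+1}$-measurable, with $\mathbb E[X_t\mid\mathcal A_t]=0$ and $\|X_t\|\le b$. Fix $v>0$. With probability at least $1-2e^{-\iota}$, every $n$ with $\sum_{t\le n}\mathbb E[\|X_t\|^2\mid\mathcal A_t]\le v$ satisfies*
$$\Big\|\sum_{t\le n}X_t\Big\|\le\sqrt{2v\iota}+b\iota.$$

This is the Bernstein form of the cited bound, applied to the martingale stopped just before its predictable variation exceeds $v$.

**Lemma D.3.** *For a standard normal $g$ and $h>0$,*
$$\frac h{1+h^2}\frac{e^{-h^2/2}}{\sqrt{2\pi}}\le\mathbb P(g\ge h)\le e^{-h^2/2}.$$
*For a $d\times N$ matrix $\Gamma$ with independent standard normal entries (Davidson and Szarek, 2001, Theorem II.13),*
$$\mathbb P\big(\|\Gamma\|>\sqrt d+\sqrt N+h\big)\le e^{-h^2/2}.$$
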